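# Fisk-Type Lyapunov Functions Are Necessary and Sufficient for Fading-Memory Route Choice to Converge Alongside Logit Learners on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Day-to-day models are often shown to converge to stochastic user equilibrium (SUE) by using Fisk's function, possibly with a kinetic term, as a Lyapunov function. This paper proves a converse. In continuous time and with fixed demand, we consider any route choice behavior that responds to cost differences, has fading memory, and moves flow at bounded speed. We call it *safe* if flows converge on every network with separable nondecreasing link costs that it shares with logit travelers who have exponential learning and inertia. These travelers have arbitrary parameters and are present in every origin–destination pair. A behavior is shown to be safe if and only if no periodic cost signal extracts positive work from it, and if and only if it has a free energy that completes the Beckmann function to a Lyapunov function. Any other behavior keeps some such network oscillating forever from an open set of initial conditions, even if all link costs are required to be affine, or all of BPR form. It follows that safe behaviors remain safe when mixed, and that they are perturbed cost minimizers at rest. For contractive route-swapping rules with logit rest points, the negative correlation condition of Xiao et al. (2019), in its weak form, is necessary as well as sufficient for safety.

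**Keywords:** day-to-day • stochastic user equilibrium • Lyapunov function • converse theorem • thermodynamics

## 1. Introduction

Static traffic assignment predicts flows through an equilibrium condition. With separable link costs, deterministic user equilibrium minimizes the function of Beckmann et al. (1956). The logit form of stochastic user equilibrium (SUE; Daganzo and Sheffi 1977) minimizes the function of Fisk (1980), which adds an entropy term. These predictions are useful to the extent that travelers' adjustments lead to them.

Day-to-day models describe the adjustments. One branch of the literature studies route-swapping rules (Smith 1984, Jin 2007, Yang and Zhang 2009, Smith and Watling 2016). Another studies travelers who learn costs from experience and keep their routes out of habit (Horowitz 1984, Cantarella and Cascetta 1995, Cantarella and Watling 2016, Ye 2022). Xiao et al. (2016) combined swapping and learning in a second-order model with a mechanical energy. Xiao et al. (2019) showed that Fisk's function is a Lyapunov function for every first-order model in which flow changes are negatively correlated with path potentials. They interpreted it as a Gibbs free energy and suggested that aggregate travel behavior may obey physical laws. These Lyapunov arguments give sufficient conditions. They leave open whether convergence requires such an energy, and which behaviors have one.

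Related tools have been developed in control theory. Fox and Shamma (2013) and Arcak and Martins (2021) derive convergence in population games from passivity. Martins et al. (2024) and Hankins et al. (2025) use the counterclockwise dissipativity of Angeli (2006), imposed on the payoff mechanism; see also Jeng and Martins (2026). Converse theorems are known for linear systems (Colgate and Hogan 1988, Khong and van der Schaft 2018, Khong et al. 2023). Stramigioli (2015) shows that a purpose-built passive environment can draw arbitrarily large energy from a nonpassive nonlinear system. Closest to our question, Mabrok and Shamma (2016) destabilize a learning rule whose linearization is not passive, using a game with internal dynamics of its own. These converses do not settle the traffic question. Link costs are static, separable, and monotone, and a behavior can fail at large amplitude even though all its linearizations are harmless.

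In this paper we characterize, among all behaviors satisfying the fading-memory assumptions of Section 2, those that converge on every network when mixed with ordinary logit learners. The criterion is the Kelvin–Planck form of the second law: whenever the path costs $c$ vary periodically, the path shares $x$ satisfy $\oint c\cdot dx\le0$. It is equivalent to the existence of a Lyapunov function of Fisk's type. The main contribution is necessity. Given any cycle that violates the criterion, we construct a network in which the other travelers reproduce the cycle and are kept in motion by the work it delivers. The analogy of Xiao et al. (2019) thus becomes an equivalence.

Section 2 defines the model. Section 3 states the characterization and proves sufficiency, and Section 4 proves necessity. Section 5 applies the result to first- and second-order swapping models. Section 6 concludes.

## 2. Stochastic Traffic Assignment with General Route Choice Behavior

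### 2.1. Networks and Behaviors

Consider a finite directed network. Each origin–destination (OD) pair $w$ may use all simple paths joining its endpoints. The cost $c_a(v_a)$ of link $a$ is a nondecreasing, continuously differentiable function of its own flow.

Travelers form finitely many classes. Class $i$ belongs to OD pair $w(i)$ and has demand $d_i>0$ and a vector $x_i$ of path shares. The path flows of OD pair $w$ are $f_w=\sum_{w(i)=w}d_ix_i$. Its vector of path costs $C_w(f)$ is the gradient with respect to $f_w$ of the Beckmann function

$$B(f)=\sum_a\int_0^{v_a}c_a(u)\,du. \tag{1}$$

A *signal* is a bounded measurable function $c:\mathbb R\to\mathbb R^n$. We write $\Delta_n$ for the probability simplex and $\mathbf 1$ for the vector of ones. Logarithms of vectors are taken componentwise.

**Definition 1.** A *behavior* $\Phi$ on $n$ paths assigns to each signal $c$ a Lipschitz response $x=\Phi[c]:\mathbb R\to\Delta_n$. It commutes with time shifts and satisfies:

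(A1) Adding a bounded scalar function times $\mathbf 1$ to $c$ does not change $x$.

Moreover, for every $M$ there are a constant $L$ and an integrable function $\kappa\ge0$ such that the responses $x,x'$ to signals $c,c'$ bounded by $M$ satisfy:

(A2) $|x(t)-x'(t)|\le\int_0^\infty\kappa(s)\,|c(t-s)-c'(t-s)|\,ds$.

(A3) $|\dot x|\le L$, and $\int_0^\infty|\dot x-\dot x'|\,dt\le L$ whenever $c=c'$ on $(0,\infty)$.

Condition (A2) is a form of fading memory (cf. Boyd and Chua 1985). Condition (A3) bounds the speed of switching and the total switching caused by a difference in past experience. No state space, utility function, or rationality is assumed.

If uniformly bounded signals $c_k$ converge almost everywhere to $c$, then $x_k\to x$ pointwise by (A2). By (A3), $\dot x_k\to\dot x$ in the weak-star sense. Hence, on every bounded interval $I$,

$$\int_I c_k\cdot\dot x_k\,dt\ \to\ \int_I c\cdot\dot x\,dt. \tag{2}$$

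An *initial condition* is a bounded history $c_w(t)$, $t<0$, of path costs for each OD pair. Initial conditions carry the supremum norm. The day-to-day dynamic is

$$x_i=\Phi_i[c_{w(i)}],\qquad c_w(t)=C_w(f(t))\quad(t\ge0). \tag{3}$$

By (A2), this is a contraction on time intervals of a fixed small length, so it has a unique solution for all $t\ge0$.

The response to a constant signal $b$ is a constant $\varphi(b)$, the *static response*. It is continuous by (A2). An *equilibrium* solves $x_i=\varphi_i(C_{w(i)}(f))$ for all $i$, and one exists by Brouwer's theorem. For random utility models, this is SUE.

### 2.2. Examples

**2.2.1. Memory and Habit.** Let $Y:\mathbb R^n\to\Delta_n$ be locally Lipschitz and depend only on cost differences. Let $k_1$ be a probability density on $(0,\infty)$ with finite mean, and let $k_2$ be a bounded nonincreasing probability density there. Then $x=k_2*Y(k_1*c)$ is a behavior. Condition (A2) holds with $\kappa$ a multiple of $k_1*k_2$. For (A3), put $y=Y(k_1*c)$, so that

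$$\dot x(t)=k_2(0+)y(t)+\int_{(0,\infty)} y(t-s)\,dk_2(s),$$

and note that $|y(t)-y'(t)|=O(\int_t^\infty k_1)$ when the signals agree after time $0$.

**2.2.2. Logit Learners.** Let $Y_\theta(p)_r=e^{-p_r/\theta}/\sum_s e^{-p_s/\theta}$. Exponential kernels give

$$\dot p=\beta(c-p),\qquad \dot x=\alpha\,(Y_\theta(p)-x),\qquad \alpha,\beta,\theta>0. \tag{4}$$

We call such travelers *logit learners*. This is the continuous-time logit version of the model of Cantarella and Cascetta (1995).

**2.2.3. Contractive Swapping Rules.** Consider $\dot x=V(x,c)$, where $V$ is locally Lipschitz for $x$ in the interior of $\Delta_n$ and depends only on cost differences. Call the rule *contractive* if there are nonempty compact sets $X_M$ in the interior, increasing with $M$, with the following properties. The set $X_M$ is forward invariant under signals bounded by $M$, and any two solutions in it satisfy

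$$|x(t)-x'(t)|\le He^{-\lambda t}+H\int_0^te^{-\lambda(t-s)}|c(s)-c'(s)|\,ds \tag{5}$$

for some $H,\lambda>0$ depending on $M$.

Letting the starting time tend to $-\infty$ gives a unique solution in $X_M$ on all of $\mathbb R$. This defines a behavior: (A2) follows from (5), and (A3) from (5) and the Lipschitz property of $V$. The same holds for the second-order model with learning,

$$\dot p=\beta(c-p),\qquad \dot x=V(x,p). \tag{6}$$

## 3. A Framework for Day-to-Day Dynamics with Fading Memory

### 3.1. A Characterization of Convergence

**Definition 2.** A behavior $\Phi$ is *safe on a family of networks* if the path flows converge from every initial condition, on each network of the family, for every population such that:

- each class follows $\Phi$ or consists of logit learners, with any parameters;
- each OD pair contains a class of logit learners, however small.

It is *safe* if this holds on all networks of Section 2.1.

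**Definition 3.** A behavior satisfies the *cycle inequality* if, for every $T>0$ and every $T$-periodic signal,

$$\mathcal W(c):=\int_0^Tc\cdot\dot x\,dt\le0. \tag{7}$$

Write $c^t(s)=c(t-s)$, $s>0$, for the history at time $t$.

**Definition 4.** A behavior *has a free energy* if, for every $M$, there is a bounded function $F$ on the histories bounded by $M$, lower semicontinuous under almost everywhere convergence, such that

$$F(c^{t_2})-F(c^{t_1})\le-\int_{t_1}^{t_2}c\cdot\dot x\,dt \tag{8}$$

for all $t_1\le t_2$ and all signals bounded by $M$.

Definitions 3 and 4 involve no network.

**Theorem 1.** *Let $\Phi$ be a behavior and fix $\nu\ge1$. The following are equivalent.*

*(a) $\Phi$ is safe.*

*(b) $\Phi$ is safe on the acyclic networks whose link costs all have the form $t_a+\gamma_av_a^\nu$, with $t_a,\gamma_a>0$.*

*(c) $\Phi$ satisfies the cycle inequality.*

*(d) $\Phi$ has a free energy.*

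The case $\nu=1$ gives affine costs, and $\nu=4$ gives the usual Bureau of Public Roads (BPR) costs. The proof is completed at the end of Section 4.

### 3.2. The Lyapunov Function

The first lemma uses the available storage of Willems (1972). The passage from cycles to state functions is classical in thermodynamics (Coleman and Owen 1974).

**Lemma 1.** *A behavior satisfies the cycle inequality if and only if it has a free energy.*

**Proof.** Applying (8) over one period gives (7). Conversely, assume (7). For a history $h$ bounded by $M$, define

$$F(h)=\sup\Big\{\int_0^Tc\cdot\dot x\,dt:\ T\ge0,\ |c|\le M,\ c^0=h\Big\}\ \ge 0.$$

Take an admissible pair $(T,c)$ with $T>0$. By causality we may change $c$ after time $T$ so that it is $T$-periodic on $(0,\infty)$. Let $\tilde c$ be the periodic signal on $\mathbb R$ that agrees with it there. By (A3),

$$\int_0^Tc\cdot\dot x\,dt\le\mathcal W(\tilde c)+ML\le ML.$$

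Thus $F$ is bounded. Concatenating signals gives (8). By (2), $F$ is a supremum of continuous functions of $h$, so it is lower semicontinuous. □

The next lemma shows that the form of the free energy at rest is forced.

**Lemma 2.** *If a behavior has a free energy $F$, then $\varphi=\nabla S$ for a concave function $S$. Up to an additive constant, the value of $F$ at a constant history $b$ is*

$$F(b)=E(\varphi(b)),\qquad\text{where}\quad E(x)=\sup_{b'}\,[S(b')-b'\cdot x]. \tag{9}$$

*Moreover, $\varphi(b)$ minimizes the perturbed cost $b\cdot x+E(x)$. If $\varphi=Y_\theta$, then $F(b)=\theta\sum_rx_r\ln x_r$ at $x=\varphi(b)$, up to a constant.*

**Proof.** Let the signal jump from $b$ to $b'$ at time $0$. Apply (8) on $[0,T]$ and let $T\to\infty$. Lower semicontinuity gives

$$F(b')-F(b)\le-b'\cdot(\varphi(b')-\varphi(b)).$$

With $S(b)=F(b)+b\cdot\varphi(b)$, this reads $S(b')\le S(b)+(b'-b)\cdot\varphi(b)$. Hence $S$ is concave on the ball of radius $M$ and has the continuous supergradient $\varphi$, which is therefore its gradient. The functions obtained for different $M$ agree up to constants and define $S$ on $\mathbb R^n$.

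The same inequality gives $E(\varphi(b))=S(b)-b\cdot\varphi(b)$, while $b\cdot x+E(x)\ge S(b)$ for every $x$. For the last assertion, substitute $S(b)=-\theta\ln\sum_re^{-b_r/\theta}$. □

For logit learners, a free energy is obtained by weighting the two expressions used by Hofbauer and Sandholm (2007) for the logit dynamic without learning.

**Lemma 3.** *For (4), let $y=Y_\theta(p)$ and*

$$F=\theta\sum_rx_r\ln x_r+\frac{\alpha\theta}{\beta}\sum_rx_r\ln\frac{x_r}{y_r}. \tag{10}$$

*Then $\dot F+c\cdot\dot x\le-\theta(\alpha^{-1}+\beta^{-1})|\dot x|^2$.*

**Proof.** Put $D=\theta\sum_r\dot x_r\ln(x_r/y_r)$. Since $(u-u')\ln(u/u')\ge(u-u')^2$ for $u,u'\in(0,1]$, we have $D\le-\theta|\dot x|^2/\alpha$.

The vector $\theta\ln y+p$ is a multiple of $\mathbf 1$, and its derivative is $(y\cdot\dot p)\mathbf 1$. Therefore

$$\frac d{dt}\,\theta\sum_rx_r\ln x_r=D-p\cdot\dot x,$$

$$\frac d{dt}\,\theta\sum_rx_r\ln\frac{x_r}{y_r}=D+(x-y)\cdot\dot p=D-\frac\beta\alpha(c-p)\cdot\dot x.$$

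It follows that $\dot F+c\cdot\dot x=(1+\alpha/\beta)D$. □

**Proposition 1.** *Suppose that every class $i$ has a free energy $F_i$ and that each OD pair contains logit learners. The behaviors may differ between classes. Then the equilibrium is unique, the function*

$$G(t)=B(f(t))+\sum_id_iF_i\big(c_{w(i)}^t\big) \tag{11}$$

*is nonincreasing for $t\ge0$, and every trajectory converges to the equilibrium.*

**Proof.** For two equilibria, Lemma 2 gives

$$0\le\sum_a(c_a-c_a')(v_a-v_a')=\sum_id_i\,(C_{w(i)}-C'_{w(i)})\cdot(x_i-x_i')\le0.$$

Each term of the first sum is nonnegative and so vanishes. Thus the link costs agree, and then so do the shares.

Choose $M$ to bound the initial histories and all feasible path costs. Since $\dot B=\sum_id_i\,c_{w(i)}\cdot\dot x_i$, inequality (8) shows that $G$ is nonincreasing. It is also bounded. Using (10) for the logit learners, we conclude that each of their classes has $\dot x\in L^2(0,\infty)$.

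Fix an OD pair, with costs $c$, and one class of logit learners in it. The function $\dot x$ is Lipschitz, so $\dot x\to0$ and $x-Y_\theta(p)\to0$. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. We have $Pp=-\theta P\ln Y_\theta(p)$, and $Y_\theta(p)$ is bounded away from zero. Hence $Pp(t+s)-Pp(t)\to0$ for each fixed $s$.

By (A3), $c$ is Lipschitz on $[0,\infty)$. So is $\dot p$, with a constant $L'$, say. Then

$$|P\dot p(t)|\le s^{-1}|Pp(t+s)-Pp(t)|+L's\qquad(s>0),$$

which gives $P\dot p\to0$. Since $c=p+\dot p/\beta$, it follows that $Pc(t-s)-Pc(t)\to0$ for each $s$.

By (A1), (A2), and dominated convergence, $x_i(t)-\varphi_i(c(t))\to0$ for every class of this OD pair. The OD pair was arbitrary, so every limit point is the equilibrium. □

By Lemma 2, when the static responses are logit and the classes are at rest, (11) is the multiclass Fisk function up to a constant.

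### 3.3. Thermodynamic Interpretation

Regard costs as forces and flows as displacements. Then $\mathcal W$ is the work that a class delivers to the network over a cycle, and (7) is the Kelvin–Planck statement for an isothermal system. The symmetry of the derivative of $\varphi=\nabla S$ corresponds to the Maxwell relations. In behavioral terms, (7) says that over a cycle travelers do not, on balance, move toward paths that are more expensive at the moment of switching.

A substance that violated the second law could drive a perpetual motion machine. The next section builds such a machine from roads and logit learners.

## 4. Existence of Persistent Oscillations

**Proposition 2.** *Suppose that a behavior $\Phi$ violates the cycle inequality, and let $\nu\ge1$. Then there are a network as in Theorem 1(b), a population as in Definition 2, and a nonempty open set of initial conditions from which the path flows do not converge. The travelers following $\Phi$ can be an arbitrarily small fraction of total demand.*

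We first use four OD pairs. Pair 0 contains $\Phi$ and supplies work. Pairs 1 and 2 form a flywheel, whose rotation imposes the violating cycle on pair 0. Pair 3 keeps the rotation nearly circular. Additional cross traffic then realizes the required link costs.

### 4.1. The Averaged System

Give OD pair 0 unit demand and paths $1,\dots,n$. Let it follow $\Phi$, apart from a fraction of logit learners so small that the combined behavior still violates (7). By (2), applied to Fejér means, the violating signal can be taken to be a trigonometric polynomial $c^*$. A change of time unit preserves the family (4), so we may assume that its period is $2\pi$. Put

$$\delta=\mathcal W(c^*)/(8\pi)>0.$$

Identify $\xi=(\xi_1,\xi_2)\in\mathbb R^2$ with $\xi_1+\mathrm i\xi_2$. Let $\rho_1=\cos1$, $\rho_2=\sin1$, and

$$\mathcal L=\{(\rho_1,0),\ (0,\rho_2),\ (\rho_1,\rho_2),\ (\rho_1,-\rho_2)\}.$$

At $\xi=e^{\mathrm it}$, two of the linear forms $\ell\cdot\xi$, $\ell\in\mathcal L$, equal $\rho_1\cos t$ and $\cos(t-1)$. The functions $\cos kt$ and $\cos k(t-1)$ are polynomials in the first and the second, respectively. They span the $k$th harmonics because $\sin k\ne0$ for $k\ge1$. Hence there are smooth, compactly supported functions $g_{r\ell}$ on $\mathbb R$ such that

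$$g_r(\xi)=\sum_{\ell\in\mathcal L}g_{r\ell}(\ell\cdot\xi) \tag{12}$$

satisfies $g_r(e^{\mathrm it})=c_r^*(t)$ for $r\le n$. Put $K=\frac12\max_{r\le n}\sup|\nabla g_r|$.

OD pair 3 has two paths, numbered $n+1$ and $n+2$. It consists of logit learners with $\alpha=\beta=2$, noise $\theta$, and demand $2\Lambda\theta$, where $\Lambda$ and $\theta$ are chosen below. Take $g_{n+2}=0$. Take $g_{n+1}$ of the form (12), equal to $|\xi|^2$ for $|\xi|\le2K/\delta+3$. Given flows $f_r$ on these $n+2$ paths, define the force

$$N=-\sum_{r=1}^{n+2}f_r\nabla g_r(\xi)\in\mathbb C. \tag{13}$$

For $z=(z_1,z_2)\in\mathbb C^2$, let $N^z(t)$ be this force when $\xi(t)=z_1e^{\mathrm it}+z_2e^{-\mathrm it}$ for all $t$ and pairs 0 and 3 respond to the costs $g_r(\xi(t))$. With $\langle\cdot\rangle$ denoting the mean over a period, set

$$U_1(z)=-\delta z_1-\tfrac{\mathrm i}2\langle N^ze^{-\mathrm it}\rangle,\qquad U_2(z)=-\delta z_2+\tfrac{\mathrm i}2\langle N^ze^{\mathrm it}\rangle. \tag{14}$$

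The vector field $U=(U_1,U_2)$ is continuous by (A2).

**Lemma 4.** *There are $\Lambda\ge16K$ and $\theta>0$ such that $U$ points strictly inward on each of the three faces of*

$$\mathcal K=\{z:\ 1\le|z_1|\le2K/\delta,\ \ |z_2|\le8K/\Lambda\}.$$

*The point $(2,0)$ is interior to $\mathcal K$.*

**Proof.** Let $R_j(z)$ be the contribution of pair 0 to $\operatorname{Re}(\bar z_jU_j)$. It is continuous, does not depend on $\Lambda$ or $\theta$, and satisfies $|R_j|\le K|z_j|$.

If $|z_1|=1$ and $z_2=0$, then pair 0 faces a time shift $c$ of $c^*$, and $\dot\xi=\mathrm iz_1e^{\mathrm it}$. Consequently,

$$R_1=-\tfrac12\Big\langle\sum_{r\le n}x_r\nabla g_r\cdot\dot\xi\Big\rangle=-\tfrac12\langle x\cdot\dot c\rangle=\tfrac12\langle c\cdot\dot x\rangle=2\delta. \tag{15}$$

In particular $K\ge2\delta$, which proves the last assertion.

For pair 3, the logit probability of path $n+1$ at a remembered cost difference $p$ is $\frac12-\frac12\tanh(p/2\theta)$. Its two filters have the joint transfer function $4/(s+2)^2$, which equals $-\mathrm i/2$ at $s=2\mathrm i$. For fixed $\Lambda$, uniformly on $\mathcal K$, we obtain

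$$2f_{n+1}=2\Lambda\theta-\Lambda\Big(|z_1|^2+|z_2|^2-\tfrac{\mathrm i}2z_1\bar z_2e^{2\mathrm it}+\tfrac{\mathrm i}2\bar z_1z_2e^{-2\mathrm it}\Big)+O(\theta^{-2}).$$

The force from pair 3 is $-2f_{n+1}\xi$. The constant terms above contribute purely imaginary multiples of $z_j$ to $U_j$. Averaging the other terms gives, for $j=1,2$,

$$\operatorname{Re}(\bar z_jU_j)=-\delta|z_j|^2+R_j(z)-\frac\Lambda4|z_1|^2|z_2|^2+O(\theta^{-2}). \tag{16}$$

Omit the error term for the moment.

- On the face $|z_1|=2K/\delta$, the expression for $j=1$ is at most $-K|z_1|$.
- On the face $|z_2|=8K/\Lambda$, the expression for $j=2$ is at most $-K|z_2|$.
- On the face $|z_1|=1$, the expression for $j=1$ is at least $-\delta+R_1-16K^2/\Lambda$. By (15), this bound tends uniformly to $\delta$ as $\Lambda\to\infty$.

Choose $\Lambda$ so that the last bound is positive, and then choose $\theta$ so large that the three signs persist. □

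### 4.2. An Abstract Network with Four OD Pairs

In this subsection a path is simply a set of links, and costs may be negative. Let $\varepsilon>0$ be small. Constants in $O(\cdot)$ do not depend on $\varepsilon$.

For $j=1,2$, OD pair $j$ has demand $d_j$ and two paths $j+$ and $j-$. Define $\xi_j$ by writing their flows as

$$f_{j\pm}=\frac{d_j}2\pm\frac{\rho_j\xi_j}{m\varepsilon},$$

where $m$ is a constant fixed below.

For $\ell\in\mathcal L\cup(-\mathcal L)$, an *$\ell$-link* lies on path $j+$ if $\ell_j>0$, on path $j-$ if $\ell_j<0$, and on neither if $\ell_j=0$. It may also lie on one path $r\le n+2$. The quantity $u=\ell\cdot\xi+m\varepsilon f_r$, with the last term absent if there is no such $r$, is an increasing affine function of the link's flow. We specify costs as functions of $u$.

Give the four elements of $\mathcal L$, in the order listed, the weights $m_\ell=\rho_2^2/\rho_1^2,\ \rho_1^2/\rho_2^2,\ \frac12,\ \frac12$. Then $\sum_\ell m_\ell\,\ell\ell^T=I$. For each $\ell\in\mathcal L$, create:

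- on each path $r\le n+2$, an $\ell$-link of cost $g_{r\ell}(u)+m_0u$ and a $(-\ell)$-link of cost $m_0u$;
- one $\ell$-link on no path $r\le n+2$, of cost $m\,m_\ell\,u-\sum_r\big(g_{r\ell}(u)+2m_0u\big)$.

Choose $m_0$, and then $m$, so large that all these functions have positive derivatives on $\mathbb R$.

The terms $\pm m_0\,\ell\cdot\xi$ cancel along path $r$, so

$$c_r=g_r(\xi)+O(\varepsilon),\qquad r\le n+2. \tag{17}$$

An $\ell$-link contributes $\ell_j$ times its cost to $\rho_j(c_{j+}-c_{j-})$. Therefore

$$\begin{aligned}\rho_j(c_{j+}-c_{j-})&=m\xi_j+\sum_{r,\ell}\ell_j\big[g_{r\ell}(\ell\cdot\xi+m\varepsilon f_r)-g_{r\ell}(\ell\cdot\xi)\big]\\&=m(\xi_j-\varepsilon N_j)+O(\varepsilon^2).\end{aligned} \tag{18}$$

Let pairs 1 and 2 consist of logit learners with $\alpha=\beta=\varepsilon\delta$ and noise $1$. Put $\tau_j=m\varepsilon\delta/(2\rho_j)$ and take $d_j=1/(\varepsilon\tau_j^2)$. If $p_j$ is the remembered cost difference, set $\eta_j=-p_j/(2\tau_j)$. Then (4) becomes

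$$\dot\xi_j=-\varepsilon\delta\xi_j+\frac{\tanh(\tau_j\eta_j)}{\tau_j},\qquad \dot\eta_j=-\varepsilon\delta\eta_j-\frac{\rho_j}m(c_{j+}-c_{j-}). \tag{19}$$

**Lemma 5.** *For every sufficiently small $\varepsilon$, there is an initial condition such that all trajectories starting within $\varepsilon^3$ of it satisfy*

$$|\xi(t+\pi)-\xi(t)|\ge\tfrac12\qquad\text{for all }t\ge0.$$

*This remains true if measurable disturbances bounded by $\varepsilon^2$ are added to the path costs for $t\ge0$.*

**Proof.** The disturbances do not affect the form of (17) and (18). With $\eta=\eta_1+\mathrm i\eta_2$, define

$$z_1=\tfrac12(\xi-\mathrm i\eta)e^{-\mathrm it},\qquad z_2=\tfrac12(\xi+\mathrm i\eta)e^{\mathrm it},$$

so that $\xi=z_1e^{\mathrm it}+z_2e^{-\mathrm it}$. While $z$ is within distance $1$ of $\mathcal K$, equations (18) and (19) give

$$\dot z_1=\varepsilon\big(-\delta z_1-\tfrac{\mathrm i}2Ne^{-\mathrm it}\big)+O(\varepsilon^2),\qquad \dot z_2=\varepsilon\big(-\delta z_2+\tfrac{\mathrm i}2Ne^{\mathrm it}\big)+O(\varepsilon^2). \tag{20}$$

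The force $N$ is bounded, so $\dot z=O(\varepsilon)$ there.

Let $\xi^0(t)=2e^{\mathrm it}$. For $t<0$, prescribe $c_r=g_r(\xi^0)$ and $\rho_j(c_{j+}-c_{j-})=m\xi_j^0$. The bounded solution of (19) on $(-\infty,0]$ has

$$\eta=-\frac{\xi^0}{\mathrm i+\varepsilon\delta},\qquad \xi=\frac{\eta}{\mathrm i+\varepsilon\delta}+O(\varepsilon)=\xi^0+O(\varepsilon).$$

Changing the history by $\varepsilon^3$ changes $\eta$ by $O(\varepsilon^2)$ and $\xi$ by $O(\varepsilon)$. In every case, $z(0)=(2,0)+O(\varepsilon)\in\mathcal K$.

Write $z^k=z(2\pi k)$, and suppose that $z^0,\dots,z^k\in\mathcal K$. Then (20) holds up to time $2\pi(k+1)$. Let $t\in[2\pi k,2\pi(k+1)]$ and $s\ge0$. By (17), the bound on $\dot z$, and the choice of history, the costs of pairs 0 and 3 at time $t-s$ differ from those defining $N^{z^k}$ by $O(\min\{1,\varepsilon(1+s)\})$. All these costs have a bound independent of $\varepsilon$. Thus (A2) yields

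$$|N(t)-N^{z^k}(t)|=O\Big(\varepsilon+\int_0^\infty\kappa(s)\min\{1,\varepsilon(1+s)\}\,ds\Big)=o(1)$$

as $\varepsilon\to0$, uniformly in $k$. Integrating (20), we obtain

$$|z_j^{k+1}|^2=|z_j^k|^2+4\pi\varepsilon\Big[\operatorname{Re}\big(\overline{z_j^k}\,U_j(z^k)\big)+o(1)\Big]. \tag{21}$$

The signs in Lemma 4 hold with a uniform margin in a fixed neighborhood of each face. Within that neighborhood, (21) moves the point away from the face. From outside it, a step of size $O(\varepsilon)$ cannot cross the face. Hence $z^{k+1}\in\mathcal K$, and by induction this holds for all $k$.

It follows that $|\xi(t)|\ge|z_1|-|z_2|\ge\frac12-O(\varepsilon)$ and $\xi(t+\pi)=-\xi(t)+O(\varepsilon)$ for all $t\ge0$. □

### 4.3. Realization with Affine or BPR Costs

We now show that fast cross traffic makes $k$ separate links behave as one shared link with any prescribed increasing cost.

Take $k$ links, each with cost $\psi(v)=1+\gamma v^\nu$. They carry through flows $f_1(t),\dots,f_k(t)\ge0$, whose sum $v(t)$ is at most $\bar v$. They are also used by finitely many *cross classes*. Cross class $i$ has demand $D_i>0$ and chooses among the $k$ links and a bypass of cost $b_i>0$. It consists of logit learners with noise $\theta_0$ and rates $\alpha=\beta=\lambda$.

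**Lemma 6.** *Let $\chi:\mathbb R\to\mathbb R$ be smooth with $\chi'>0$, and fix $k$, $\bar v$, and $\zeta>0$. One can choose $\gamma$, $\theta_0$, the pairs $(D_i,b_i)$, and a constant $b_0$ with the following property. For every $L$ there is a $\lambda$ such that, for all $L$-Lipschitz through flows, each of the $k$ link costs stays within $\zeta$ of $b_0+\chi(v(t))$ for all $t\ge0$. This holds provided that the cross classes start sufficiently close to their equilibrium for $f(0)$ and that any disturbances of their costs are sufficiently small.*

**Proof.** *Constant through flows.* Let $I=[-1,\bar v+1]$. Choose $\gamma$ so that $\psi'\ge k\max_I\chi'$ on $[\bar v+2,\infty)$. Choose $b_0$ so that $\chi_0=b_0+\chi$ satisfies $\chi_0(-1)=\psi(\bar v+2)$. On $\chi_0(I)$, the function

$$Z(c)=k\psi^{-1}(c)-\chi_0^{-1}(c)$$

is continuous, positive, and nonincreasing. Approximate it within a small $\zeta_1\in(0,1)$ by a step function $\hat Z(c)=\sum_{i:\,b_i>c}D_i$.

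For $v\in[0,\bar v]$, the increasing function $k\psi^{-1}(c)-\hat Z(c)-v$ is within $\zeta_1$ of $\chi_0^{-1}(c)-v$. It therefore changes sign at a point $\hat c$ such that $|\chi_0^{-1}(\hat c)-v|\le\zeta_1$ and

$$\sum_{b_i>\hat c}D_i\ \le\ k\psi^{-1}(\hat c)-v\ \le\ \sum_{b_i\ge\hat c}D_i.$$

Since $\psi^{-1}(\hat c)>\bar v$, every link can be filled to the flow $\psi^{-1}(\hat c)$ using all cross traffic with $b_i>\hat c$ and part of that with $b_i=\hat c$. This is a deterministic user equilibrium of the cross traffic. Equilibrium link costs are unique, so they equal $\hat c$. For small $\zeta_1$, this is within $\zeta/4$ of $\chi_0(v)$.

The logit equilibrium minimizes the Beckmann function plus a term that is uniformly $O(\theta_0)$ (Fisk 1980). As $\theta_0\to0$, along any convergent sequence of through flows, its limit points are deterministic equilibria. By compactness, we can fix $\theta_0$ so that the logit equilibrium link costs are within $\zeta/2$ of $\chi_0(v)$ for all admissible $f$.

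*Varying through flows.* Let $\sigma$ collect the remembered costs and path flows of the cross classes. Its equation has the form $\dot\sigma=\lambda\,\Gamma(\sigma,f)$, with a unique rest point $\sigma^*(f)$. The Jacobian of $\Gamma$ there is

$$\mathcal A(f)=-I+\begin{pmatrix}0&J_1\\-J_2&0\end{pmatrix},$$

where $J_1$ is the Jacobian of the path costs and $-J_2$ is that of the logit loading. Both $J_1$ and $J_2$ are symmetric and positive semidefinite. The square of the block matrix is $-\operatorname{diag}(J_1J_2,J_2J_1)$, whose eigenvalues are real and nonpositive. Hence every eigenvalue of $\mathcal A(f)$ has real part $-1$.

We finish with the standard argument for slowly varying systems (Khalil 2002). Link flows at rest are positive, so $\Gamma$ is smooth near the rest points. Thus $\sigma^*(f)$ and the positive definite solution $Q(f)$ of $\mathcal A^TQ+Q\mathcal A=-I$ are smooth on the compact set of admissible $f$. Let $e=\sigma-\sigma^*(f(t))$, and let $\zeta_2$ bound the disturbances. For small $|e|$,

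$$\frac d{dt}\,e^TQe\le-\frac\lambda2|e|^2+H(L+\lambda\zeta_2)|e|,$$

with $H$ independent of $\lambda$. Any prescribed small sublevel set of $e^TQe$ is therefore invariant when $\lambda$ is large and $\zeta_2$ is small. Choose one on which the link costs are within $\zeta/2$ of their rest values. □

**Proof of Proposition 2.** Fix $\varepsilon$ as in Lemma 5, and let $\bar v$ be the total demand of the four OD pairs. Call their paths the main paths.

Give each OD pair its own origin and destination. Draw each main path as a separate chain containing a private copy of each of its abstract links, with connector links before, between, and after the copies.

For each abstract link, apply Lemma 6 to its copies, with $\chi$ its cost as a function of flow. Take $\zeta$ so small that the errors along any main path sum to at most $\varepsilon^2/2$. Give each cross class its own origin and destination. Join its origin to the tail of each copy, and the head of each copy to its destination, by connectors of free-flow cost $1$. Add a direct bypass of free-flow cost $b_i+2$.

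Origins have no incoming links, and destinations have no outgoing links. Each chain contains at most one copy of any abstract link. The network is therefore acyclic, and each OD pair has exactly the intended paths.

Choose positive free-flow costs for the connectors of the main paths so that, together with the constants $b_0$, they have the same sum on all paths of an OD pair. By (A1), these sums have no effect.

Use the histories of Lemma 5 for the four main pairs. Give the cross classes the constant histories of their equilibrium for $f(0)$. If the congestion coefficients of connectors and bypasses are at most $1$, all costs have a bound independent of the rates $\lambda$. Condition (A3) then gives a Lipschitz bound $L$ for the main flows that is also independent of these rates. Choose the rates by Lemma 6. Finally, give connectors and bypasses positive coefficients $\gamma_a$ so small that their effect is within the tolerance of Lemma 6 and at most $\varepsilon^2/2$ on each main path.

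For this initial condition and all sufficiently close ones, the main pairs face the abstract costs, up to common constants and disturbances bounded by $\varepsilon^2$. By Lemma 5, their flows do not converge. Every OD pair contains logit learners. The demand following $\Phi$ is below $1$, whereas $d_1$ and $d_2$ are of order $\varepsilon^{-3}$. □

**Proof of Theorem 1.** The implication (a)⇒(b) is immediate. Proposition 2 gives (b)⇒(c), Lemma 1 gives (c)⇔(d), and Proposition 1 gives (d)⇒(a). □

**Corollary 1.** *(i) If every class follows a safe behavior and each OD pair contains logit learners, then the equilibrium is unique and attracts every trajectory. (ii) The static response of a safe behavior is the gradient of a concave function.*

**Proof.** Combine Theorem 1 with Proposition 1 and Lemma 2. □

Part (ii) excludes some choice models regardless of how their users learn. In the random regret model of Chorus (2010), with unit coefficient, $\varphi_r(c)$ is proportional to $\prod_{s\ne r}(1+e^{c_r-c_s})^{-1}$. With three paths and $(e^{-c_1},e^{-c_2},e^{-c_3})=(1,2,3)$, differentiation gives

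$$\frac{\partial\varphi_1}{\partial c_2}=\frac{164}{48^2},\qquad \frac{\partial\varphi_2}{\partial c_1}=\frac{176}{48^2}.$$

No behavior with this static response is safe.

## 5. First- and Second-Order Route-Swapping Models

### 5.1. Necessity of Negative Correlation

Xiao et al. (2019) define path potentials by $\mu=c+\theta\ln x$, up to a common constant. The weak form of their negative correlation condition, imposed at all cost vectors, is

$$(c+\theta\ln x)\cdot V(x,c)\le0\qquad\text{for all }c\text{ and all interior }x. \tag{22}$$

**Proposition 3.** *Let $V$ be a contractive rule with static response $Y_\theta$.*

*(i) The rule is safe if and only if (22) holds.*

*(ii) The model (6) is safe for every $\beta>0$ if and only if (22) holds and $\oint\dot p\cdot\dot x\,dt\le0$ for every periodic Lipschitz signal $p$, where $x$ is the response of the rule to $p$.*

**Proof.** (i) If (22) holds, then $E(x)=\theta\sum_rx_r\ln x_r$ is a free energy.

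Conversely, let the rule be safe, and fix $c$ and an interior point $x_0$. Apply the signal that equals $-\theta\ln x_0$ before time $0$, equals $c$ on $[0,\tau)$, and equals $-\theta\ln x(\tau)$ afterward. The response rests at $x_0$ before time $0$ and at $x(\tau)$ after time $\tau$. Apply (8) on $[0,T]$ and let $T\to\infty$. Lower semicontinuity and Lemma 2 give

$$E(x(\tau))-E(x_0)\le-c\cdot(x(\tau)-x_0).$$

Dividing by $\tau$ and letting $\tau\to0$ gives (22).

(ii) Periodic signals $c$ correspond to periodic Lipschitz signals $p$ through $c=p+\dot p/\beta$. Hence

$$\mathcal W(c)=\oint p\cdot\dot x\,dt+\frac1\beta\oint\dot p\cdot\dot x\,dt.$$

This is nonpositive for all $\beta$ exactly when both integrals are nonpositive. By (2), Theorem 1, and part (i), the condition on the first integral is equivalent to (22). □

The second condition in (ii) is the cyclic form of the $\delta$-passivity of Fox and Shamma (2013). Hankins et al. (2025) combine correlation and $\delta$-passivity to obtain sufficient conditions for Nash convergence with a common filter rate. In the present setting, both conditions are necessary.

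### 5.2. The Logit-Based Smith Dynamic with Learning

Let $\mu=p+\theta\ln x$. Applying the rule of Smith and Watling (2016) to remembered costs gives

$$\dot p=\beta(c-p),\qquad \dot x_r=\alpha\sum_s\big(x_s[\mu_s-\mu_r]_+-x_r[\mu_r-\mu_s]_+\big). \tag{23}$$

**Proposition 4.** *Model (23) is a safe behavior with strictly positive shares. If all classes follow (23), each with its own $\alpha$, $\beta$, and $\theta$, then every trajectory converges to SUE.*

**Proof.** Let $|p|\le M$. If the smallest share equals $\sigma$, its outflow is at most $2\alpha Mn\sigma$. Its inflow from the largest share is at least $(\alpha/n)[\theta\ln(1/(n\sigma))-2M]$. Thus $\{x:\min_rx_r\ge\sigma\}$ is invariant for small $\sigma$.

For shares in $[\sigma,1]$, the net flux from $s$ to $r$ increases in $x_s$ and decreases in $x_r$, with slopes of magnitude at least $\alpha\theta\sigma$. The difference of two solutions therefore obeys the forward equation of a Markov chain with all rates at least $\alpha\theta\sigma$, with a forcing term $O(|p-p'|)$. That equation contracts zero-sum vectors exponentially in the $\ell^1$ norm, which gives (5).

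Following Smith (1984), let $\Sigma=\frac\alpha2\sum_{r,s}x_r[\mu_r-\mu_s]_+^2$, regarded as a function of $x$ and $\mu$. Then $\partial\Sigma/\partial\mu=-\dot x$. The numbers $\partial\Sigma/\partial x_r$ are ordered like the potentials, and flow moves toward lower potentials. Hence

$$\dot\Sigma\le-\dot\mu\cdot\dot x\le-\dot p\cdot\dot x-\theta|\dot x|^2.$$

Since $\mu\cdot\dot x\le0$, the function $F=\theta\sum_rx_r\ln x_r+\Sigma/\beta$ satisfies $\dot F+c\cdot\dot x\le-\theta|\dot x|^2/\beta$. This proves safety.

The rule rests only where $x=Y_\theta(p)$, so $\dot x\to0$ implies $x-Y_\theta(p)\to0$. The proof of Proposition 1 therefore applies with these classes in place of the logit learners. □

Thus (23) is a second-order swapping model that avoids the negative flows found by Xiao et al. (2019) in theirs. Smith's function serves as its kinetic energy.

### 5.3. An Oscillation That Linearization Cannot Detect

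Consider the logit-based version of the first-in-first-out dynamic of Jin (2007), on two paths and with $\theta=1$:

$$\dot x_r=x_r(x\cdot\mu-\mu_r),\qquad \mu=p+\ln x. \tag{24}$$

As Ye (2022) showed, this rule amounts to exponential smoothing followed by logit loading. Indeed, $q=\ln(x_2/x_1)$ satisfies $\dot q=p_1-p_2-q$. The rule is therefore contractive. It satisfies (22), so it is safe without learning, that is, with $p=c$.

**Proposition 5.** *Add the learning equation $\dot p=\beta(c-p)$ to (24), with any $\beta>0$. On every network populated by such classes and logit learners, SUE is locally exponentially stable. Nevertheless, on some such network with affine costs, the flows fail to converge from a nonempty open set of initial conditions.*

**Proof.** For either kind of class, the linearized share deviation $e_i$ satisfies

$$\frac{\ddot e_i}{\alpha_i\beta_i}+\Big(\frac1{\alpha_i}+\frac1{\beta_i}\Big)\dot e_i+e_i=-J_i\,\tilde c_{w(i)}.$$

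Here $\alpha_i=1$ for (24), $\tilde c$ is the linearized cost deviation, and $J_i=-\nabla Y_{\theta_i}$ is positive definite on $\mathbf 1^\perp$. Multiplying by $d_iJ_i^{-1}$ gives a mechanical system whose mass, damping, and stiffness matrices are symmetric and positive definite. Such a system is exponentially stable. The remaining components, those of $p$ along $\mathbf 1$, have eigenvalues $-\beta_i$.

For the second assertion, write $x_1=y(q)=1/(1+e^q)$. Any smooth periodic $q$ is produced by the cost difference $q+(1+\beta^{-1})\dot q+\ddot q/\beta$. Integration by parts gives

$$\mathcal W=(1+\beta^{-1})\oint y'(q)\,\dot q^2\,dt-\frac1{2\beta}\oint y''(q)\,\dot q^3\,dt. \tag{25}$$

Let $q$ rise from $1$ to $2$ at speed $1$ and return at speed $2$. Then $\oint y''\dot q^3\,dt=-3\int_1^2y''(q)\,dq<0$, and this sign survives a slight smoothing of $q$. Running the cycle $\omega$ times faster multiplies the first term of (25) by $\omega$ and the second by $\omega^2$. Hence $\mathcal W>0$ for large $\omega$, and Proposition 2 applies with $\nu=1$. □

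## 6. Conclusion and Future Research

Among fading-memory behaviors, convergence on every network in the presence of logit learners is equivalent to the cycle inequality and to the existence of a free energy. Fisk-type Lyapunov functions therefore account for every behavior with this guarantee, and restricting attention to affine or BPR costs admits no further ones. The criterion concerns only the response to externally imposed costs. A single periodic experiment with positive work would refute safety without the estimation of any learning model.

The necessity result is a worst-case statement. Its networks have widely separated demands and adjustment rates, and an unsafe behavior may still converge on a particular network. It would be useful to know how large a violation can be tolerated when these parameters are bounded. Discrete time, asymmetric link interactions, and behaviors without fading memory are not covered and call for separate study.
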